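# NARA: A Nonexpansive Accelerated Reflection Algorithm with the Exact Minimax Rate for Regularized Linear Models, and Applications to Multitask Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $F(w)=\Phi(Xw)+h(w)$, where $X$ is linear, $\Phi$ is convex with an $\ell$-Lipschitz gradient, and $h$ is proper, closed and convex. Given $L\ge \ell\|X\|^2$, we construct an operator $T_N$ from $N$ products with each of $X$ and $X^*$ and $N$ proximal steps on each of $\Phi$ and $h$. It is nonexpansive, its fixed points are the minimizers of $F$, and
$$F(T_Nw)-F(u)\le \frac L2\tan^2\!\Big(\frac{\pi}{4N+2}\Big)\|w-u\|^2\qquad\text{for all }w,u.$$
Over this class, with unrestricted dimension, no deterministic or randomized method using the same number of products has a smaller worst-case error. For $n$ examples with bounded features and smooth Lipschitz losses, any fixed relative increase of $L$ gives uniform stability $O(N^2/n)$, with no logarithmic loss in the rate. When a minimizer exists, a viscosity iteration built on these operators converges strongly, with error $o(M^{-2})$ after $M$ iterations.

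## 1 Introduction

Many prediction problems come in related families, such as predicting examination scores in several schools or locating splice sites in several genomes. Multitask learning fits the members of a family together. With training data $(X_t,Y_t)$ for task $t$, a standard model is
$$\min_W\ \frac12\sum_t\|X_tW_t-Y_t\|^2+\rho\|W\|_{21},\tag{1}$$
where $W_t$ is the $t$-th column of $W$ and $\|W\|_{21}$ is the sum of the Euclidean norms of the rows. For classification the squares are replaced by logistic losses. Both are *regularized linear models*,
$$\min_w\ F(w)=\Phi(Xw)+h(w).\tag{2}$$

The viscosity-based accelerated gradient algorithm (VAGA) of [1] was proposed for these problems with three aims: speed, strong convergence and stability. Strong convergence is proved there under two conditions on the generated sequence. The rate is left open, and stability is supported by experiments. The difficulty is that viscosity theory [2, 3] is built on nonexpansive operators, and adding momentum destroys nonexpansiveness.

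Let $L$ be a Lipschitz constant of the gradient of the smooth term and $R$ the initial distance to a minimizer. FISTA has error at most $2LR^2/(N+1)^2$ after $N$ steps [4]. For a general smooth convex term the exact optimal error is asymptotic to $LR^2/N^2$, both without a regularizer [5, 6] and with one, where it is attained by OptISTA [7]. For unregularized least squares the exact answer comes from Chebyshev polynomials [8]. For quadratics on a ball, Krylov bounds of the optimal order are given in [9]. To our knowledge, the exact answer for (2) was not known, even for least squares. FISTA itself can fail to converge strongly [10], but Tikhonov variants combine strong convergence with the accelerated rate [11, 12].

Stability has been harder to combine with acceleration. Chen, Jin and Yu [13] showed that Nesterov's method has uniform stability $O(N^2/n)$ on quadratics, where $n$ is the sample size. Attia and Koren [14] showed that on general smooth convex losses it amplifies perturbations exponentially. They later obtained stability $O(N^2/n)$ by solving strongly convex subproblems to high accuracy, with error $O(\log^2 n/N^2)$, and asked whether the logarithms can be removed [15]. The same device controls perturbations of the starting point of a prescribed size, again at a logarithmic cost [16].

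We show that for problem (2) the fastest possible method can be chosen nonexpansive. We also answer the question of [15] positively for linear models, using proximal steps on the loss. For least squares these steps are explicit, and each iteration needs one gradient and one proximal step on $h$, as in VAGA.

The order $O(N^{-2})$ under this kind of access is known from the primal–dual methods of Chambolle and Pock [17]. We use two further known ideas: Peaceman–Rachford reflections [18], and the completion of $X^*$ to an isometry, by which O'Connor and Vandenberghe related primal–dual and Douglas–Rachford splitting [19]. The new ingredients are a memory variable and a sine-shaped schedule of steps and averaging weights.

### 1.1 Contributions

- We construct the nonexpansive accelerated reflection algorithm (NARA). Its error is at most $\frac12LR^2\tan^2\frac{\pi}{4N+2}\sim\frac{\pi^2}{32}LR^2/N^2$ (Theorem 5). Asymptotically this is about $6.5$ times smaller than the FISTA guarantee and $3.2$ times smaller than the OptISTA guarantee.
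- We prove that this is the exact minimax error for (2), for every $N$, over all methods that access $X$ through products (Theorem 7). The hard instances are high-dimensional least squares problems on a ball. We do not claim a matching lower bound for the $\ell_{21}$ penalty alone.
- We prove stability with respect to the responses in least squares, and with respect to replacing an example when the losses are Lipschitz and the features bounded (Theorems 8 and 9). A viscosity version keeps these properties and converges strongly whenever a minimizer exists, with no condition on its iterates (Theorem 10).

### 1.2 Outline

Section 2 fixes the assumptions and the cost model. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 specializes the results to multitask regression and classification. Section 6 concludes.

## 2 Preliminaries

Throughout, $\mathscr H$ and $\mathscr K$ are real Hilbert spaces and $X:\mathscr H\to\mathscr K$ is bounded and linear. The loss $\Phi:\mathscr K\to\mathbb R$ is convex with $\ell$-Lipschitz gradient, $\ell>0$. The regularizer $h:\mathscr H\to(-\infty,\infty]$ is proper, lower semicontinuous and convex. A positive number $L\ge\ell\|X\|^2$ is known.

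The substitution
$$X\to\sqrt{\ell/L}\,X,\qquad \Phi\to L^{-1}\Phi\big(\sqrt{L/\ell}\ \cdot\big),\qquad h\to h/L\tag{3}$$
divides $F$ by $L$, and gives $\|X\|\le1$ and a $1$-Lipschitz $\nabla\Phi$. We call such a problem *normalized*. Algorithms and proofs are written for normalized problems, and theorems are stated in the original scale.

### 2.1 Two Known Lemmas

**Lemma 1** (Moreau; see [20, Theorem 18.15]). *If $\Phi$ is convex with $1$-Lipschitz gradient, there is a proper, lower semicontinuous, convex $\psi$ such that*
$$\Phi(z)=\min_e\big\{\psi(e)+\tfrac12\|z-e\|^2\big\},\qquad \nabla\Phi=I-\operatorname{prox}_\psi .$$

For $t\ge1$, define the *loss step* $\Gamma_t(m)$ as the unique solution $\eta$ of
$$\eta=\nabla\Phi(m-(t-1)\eta).$$
Thus $\Gamma_1=\nabla\Phi$, and $\Gamma_t=(I-\operatorname{prox}_{(t-1)\Phi})/(t-1)$ for $t>1$. By Lemma 1,
$$\eta=\Gamma_t(m)\iff \eta\in\partial\psi(m-t\eta).\tag{4}$$
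If $\Phi$ is a sum over examples, the loss step acts on each example separately.

**Lemma 2** (Xu; see [1, Lemma 4.1]). *Let $s_j\ge0$ satisfy $s_j\le(1-\tau_j)s_{j-1}+\tau_j\nu_j$, where $\tau_j\in[0,1]$, $\sum\tau_j=\infty$ and $\limsup\nu_j\le0$. Then $s_j\to0$.*

### 2.2 Cost Model

An *$N$-step method* knows $\Phi$, $h$, the starting point and all constants, and may compute with them freely. It learns about $X$ through at most $N$ products with $X$ and $N$ products with $X^*$. The vectors may be chosen adaptively and at random, and the output is unrestricted. A gradient of $\Phi\circ X$ costs one product of each kind.

## 3 NARA

Fix $N\ge1$ and put
$$\theta=\frac{\pi}{4N+2},\qquad \mu=\tan^2\theta,\qquad \gamma_k=2\cot\theta\,\sin2k\theta\quad(0\le k\le N).$$
For $1\le k\le N$ put
$$\alpha_k=\frac{\gamma_{k-1}+\gamma_k}{2},\qquad t_k=\frac{(1+\mu)\alpha_k}{2}=\frac{\sin(2k-1)\theta}{\sin\theta}\ge1 .$$

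> **Algorithm 1: NARA**
>
> **Data:** a normalized problem, a point $w\in\mathscr H$, and $N$.
>
> Set $s_0=w$ and $a_0=b_0=0\in\mathscr K$. For $k=1,\dots,N$:
> $$\begin{aligned}
> m_k&\leftarrow Xs_{k-1}+a_{k-1}-\mu b_{k-1},\\
> \eta_k&\leftarrow\Gamma_{t_k}(m_k),\\
> a_k&\leftarrow\alpha_k\eta_k-a_{k-1},\qquad b_k\leftarrow\alpha_k\eta_k+b_{k-1},\\
> v_k&\leftarrow\operatorname{prox}_{\gamma_kh/2}(s_{k-1}-X^*a_k),\\
> s_k&\leftarrow2v_k-s_{k-1}.
> \end{aligned}$$
> **Result:** $T_Nw=\mu\sum_{k=1}^N\gamma_kv_k$.

We record the identities satisfied by the parameters. Note that $\mu\alpha_k=2\sin\theta\sin(2k-1)\theta$ and $(2N+1)\theta=\pi/2$. Telescoping $2\sin\theta\sin j\theta=\cos(j-1)\theta-\cos(j+1)\theta$ gives, for $1\le k\le N$,
$$\mu\sum_{j=k}^N\gamma_j=\frac{\cos(2k-1)\theta}{\cos\theta}=\frac{1+\mu}{2}(\gamma_k-\alpha_k),\tag{5}$$
$$\mu\sum_{j=1}^{k-1}\alpha_j=1-\cos(2k-2)\theta=1+\frac{\gamma_{k-1}}2-t_k,\tag{6}$$
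and also
$$\mu\sum_{k=1}^N\gamma_k=1,\qquad \frac{\mu\gamma_N}{2}=\sin\theta,\qquad \mu\sum_{k=1}^N\alpha_k=1-\sin\theta.\tag{7}$$
In particular, $T_Nw$ is a convex combination of the $v_k$.

The viscosity version uses a contraction $f:\mathscr H\to\mathscr H$ with factor $\kappa<1$ and weights $\beta_j\in(0,1]$. From any $w_0$ it iterates, for $j\ge1$,
$$\bar w_j\leftarrow(1-\beta_j)w_{j-1}+\beta_jf(w_{j-1}),\qquad w_j\leftarrow T_{N_j}\bar w_j,\qquad N_j=\frac{3^j-1}{2}.\tag{8}$$
This is the non-inertial viscosity scheme of [1] with the forward–backward operator replaced by $T_{N_j}$.

## 4 Analysis of NARA

### 4.1 Nonexpansiveness

We first write each iteration as a product of two nonexpansive maps on a larger space. Let $C=(I-XX^*)^{1/2}$, and define $J:\mathscr K\to\mathscr H\oplus\mathscr K$ by $J\eta=(X^*\eta,C\eta)$. Then $J^*J=I$ and $J^*(w,0)=Xw$. We write $p^{(1)}$ for the $\mathscr H$-component of $p\in\mathscr H\oplus\mathscr K$.

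A *state* is a pair $(q,b)\in(\mathscr H\oplus\mathscr K)\times\mathscr K$, with norm given by $\|(q,b)\|_\mu^2=\|q\|^2+\mu\|b\|^2$. Define
$$\begin{aligned}
\mathcal L_k(q,b)&=(q-\alpha_kJ\eta,\ b+\alpha_k\eta),&\eta&=\Gamma_{t_k}(J^*q-\mu b),\\
\mathcal R_k(p,b)&=(2(v,0)-p,\ b),&v&=\operatorname{prox}_{\gamma_kh/2}(p^{(1)}).
\end{aligned}$$
For a run of Algorithm 1, put $p_k=(s_{k-1},0)-Ja_k$ and $q_k=(s_k,0)+Ja_k$. The linear updates give
$$q_0=(w,0),\quad m_k=J^*q_{k-1}-\mu b_{k-1},\quad p_k=q_{k-1}-\alpha_kJ\eta_k,\quad p_k+q_k=2(v_k,0).\tag{9}$$
Hence $(p_k,b_k)=\mathcal L_k(q_{k-1},b_{k-1})$ and $(q_k,b_k)=\mathcal R_k(p_k,b_k)$.

**Proposition 3.** *The maps $\mathcal L_k$ and $\mathcal R_k$ are nonexpansive for $\|\cdot\|_\mu$. Consequently the output of Algorithm 1 is a $1$-Lipschitz function of the initial state $(q_0,b_0)$.*

*Proof.* For arbitrary $q,b,\eta,p,v$, expanding the squares and using $2t_k=(1+\mu)\alpha_k$ gives
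$$\|(q-\alpha_kJ\eta,\ b+\alpha_k\eta)\|_\mu^2=\|(q,b)\|_\mu^2-2\alpha_k\langle\eta,\ J^*q-\mu b-t_k\eta\rangle,\tag{10}$$
$$\|2(v,0)-p\|^2=\|p\|^2-4\langle p^{(1)}-v,\ v\rangle.\tag{11}$$
Apply these identities to the differences arising from two inputs. The inner product in (10) is then nonnegative by (4) and the monotonicity of $\partial\psi$. The one in (11) is nonnegative by the monotonicity of $\partial h$. Finally, $v_k$ is a nonexpansive function of $p_k$, and the output is a convex combination of the $v_k$. ∎

### 4.2 Rate of Convergence

The next inequality uses only the linear updates. We will apply it both to a run and to the difference of two runs.

**Proposition 4.** *Let $w$, $\eta_1,\dots,\eta_N$ and $v_1,\dots,v_N$ be arbitrary, and define $s_k,a_k,b_k,m_k$ as in Algorithm 1. Put*
$$\sigma_k=2(s_{k-1}-X^*a_k-v_k),\qquad e_k=m_k-t_k\eta_k,\qquad w^+=\mu\sum_k\gamma_kv_k .$$
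*For any $u\in\mathscr H$ and $e\in\mathscr K$, let $\bar e=\mu\sum_k\alpha_ke_k+(\sin\theta)\,e$. Then*
$$\mu\sum_k\langle\sigma_k,v_k-u\rangle+\mu\sum_k\alpha_k\langle\eta_k,e_k-e\rangle+\frac12\|Xw^+-\bar e\|^2\le\frac\mu2\|w-u\|^2+\frac12\|Xu-e\|^2.\tag{12}$$

*Proof.* The relations (9) still hold. Summing (10) and (11) over $k$ gives
$$\sum_k\langle\sigma_k,v_k\rangle+\sum_k\alpha_k\langle\eta_k,e_k\rangle=\frac12\|w\|^2-\frac12\|q_N\|^2-\frac\mu2\|b_N\|^2 .$$
We have $\sum_k\alpha_k\eta_k=b_N$. Since $\sigma_k=(p_k-q_k)^{(1)}$, (9) also gives $\sum_k\sigma_k=w-q_N^{(1)}-X^*b_N$. Set
$$P=q_N-(u,0),\qquad D=Xu-e-\mu b_N .$$
Completing the squares, the first two terms of (12) add up to
$$\frac\mu2\|w-u\|^2+\frac12\|Xu-e\|^2-\frac12\big(\mu\|P\|^2+\|D\|^2\big).$$
It remains to show that $\|Xw^+-\bar e\|^2\le\mu\|P\|^2+\|D\|^2$.

Put $m_{N+1}=J^*q_N-\mu b_N$. By (9), $J^*q_k=m_{k+1}+\mu b_k$ and $J^*p_k=m_k+\mu b_k-2t_k\eta_k$. Therefore
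$$Xv_k=\tfrac12(m_k+m_{k+1})+\mu b_k-t_k\eta_k .$$
Multiply by $\gamma_k$ and sum. Since $\gamma_0=0$, the terms in $m$ give $\sum_k\alpha_km_k+\frac12\gamma_Nm_{N+1}$. In the remaining terms, the coefficient of $\eta_k$ is, by (5),
$$\alpha_k\,\mu\sum_{j\ge k}\gamma_j-\gamma_kt_k=t_k(\gamma_k-\alpha_k)-\gamma_kt_k=-\alpha_kt_k .$$
With (7), this shows that $Xw^+=\mu\sum_k\alpha_ke_k+(\sin\theta)\,m_{N+1}$. Hence
$$Xw^+-\bar e=\sin\theta\,(m_{N+1}-e)=\sin\theta\,(J^*P+D).$$
By the Cauchy–Schwarz inequality, $\|J^*P+D\|^2\le(1+\mu^{-1})(\mu\|P\|^2+\|D\|^2)$. Since $(1+\mu^{-1})\sin^2\theta=1$, the claim follows. ∎

**Theorem 5.** *Under the assumptions of Section 2, for every $N\ge1$ the operator $T_N$ is nonexpansive, its fixed points are exactly the minimizers of $F$, and*
$$F(T_Nw)\le F(u)+\frac L2\tan^2\!\Big(\frac{\pi}{4N+2}\Big)\|w-u\|^2\qquad\text{for all }w,u\in\mathscr H.\tag{13}$$

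*Proof.* Nonexpansiveness follows from Proposition 3.

To prove (13), let $h(u)<\infty$, and choose $e$ with $\Phi(Xu)=\psi(e)+\frac12\|Xu-e\|^2$. In a run of the algorithm, $\sigma_k\in\gamma_k\partial h(v_k)$, and $\eta_k\in\partial\psi(e_k)$ by (4). Convexity and (7) give
$$\mu\sum_k\langle\sigma_k,v_k-u\rangle\ge\mu\sum_k\gamma_k\big(h(v_k)-h(u)\big)\ge h(w^+)-h(u),$$
$$\mu\sum_k\alpha_k\langle\eta_k,e_k-e\rangle\ge\mu\sum_k\alpha_k\big(\psi(e_k)-\psi(e)\big)\ge\psi(\bar e)-\psi(e).$$
Insert these in (12) and use $\Phi(Xw^+)\le\psi(\bar e)+\frac12\|Xw^+-\bar e\|^2$. This proves (13).

Suppose $T_Nw=w$. Apply (13) with $u=w+\tau(u'-w)$, use convexity, divide by $\tau$ and let $\tau\downarrow0$. This gives $F(w)\le F(u')$ for every $u'$.

Conversely, let $w$ be a minimizer and put $\eta=\nabla\Phi(Xw)$, so that $-X^*\eta\in\partial h(w)$. We claim that
$$s_k=w,\qquad a_k=\tfrac12\gamma_k\eta,\qquad b_k=\sum_{j\le k}\alpha_j\eta .$$
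This holds for $k=0$. If it holds for $k-1$, then $m_k=Xw+(t_k-1)\eta$ by (6), so $\eta_k=\eta$. This gives the stated $a_k$ and $b_k$. Then $v_k=\operatorname{prox}_{\gamma_kh/2}(w-\frac12\gamma_kX^*\eta)=w$, and so $s_k=w$. Thus $T_Nw=w$. ∎

### 4.3 Exact Optimality

We first find a quadratic on which no point of the Krylov space improves on (13).

**Proposition 6.** *For every $N\ge1$ and $R>0$ there are a diagonal matrix $0\preceq\Lambda\preceq I$ and vectors $c,u\in\mathbb R^{N+1}$ with $\|u\|=R$ such that*
$$\min_{z\in E_N}Q(z)=Q(u)+\frac\mu2R^2,$$
*where $Q(z)=\frac12\langle z,\Lambda z\rangle-\langle c,z\rangle$ and $E_k=\operatorname{span}\{c,\Lambda c,\dots,\Lambda^{k-1}c\}$.*

*Proof.* For $\lambda\in[0,1]$ define $\varphi\in[\theta,\pi/2]$ by $\sin^2\varphi=(\lambda+\mu)/(1+\mu)$, and let
$$r(\lambda)=\sin\theta\,\frac{\sin(2N+1)\varphi}{\sin\varphi}=\sqrt{\frac{\mu}{\lambda+\mu}}\ \sin(2N+1)\varphi .$$
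This is a polynomial of degree $N$ in $\lambda$. At $\lambda=0$ we have $(2N+1)\varphi=\pi/2$, so $r(0)=1$ and $r'(0)=-1/(2\mu)$.

Let $0=\lambda_0<\dots<\lambda_N=1$ correspond to $\varphi=(2j+1)\theta$, $j=0,\dots,N$. Then $r(\lambda_j)=(-1)^j\sqrt{\mu/(\lambda_j+\mu)}$. Put
$$\Lambda=\operatorname{diag}(\lambda_j),\qquad c_j^2=\frac{K}{|r(\lambda_j)|\prod_{i\ne j}|\lambda_j-\lambda_i|},\qquad u=(\Lambda+\mu I)^{-1}c,$$
with $K>0$ chosen so that $\|u\|=R$.

For a polynomial $p$ of degree less than $N$, the sum $\sum_jc_j^2r(\lambda_j)p(\lambda_j)$ is a multiple of an $N$-th divided difference of $p$, so it vanishes. Thus $r(\Lambda)c\perp E_N$. Let $p^*(\lambda)=(1-r(\lambda))/\lambda$ and $z^*=p^*(\Lambda)c\in E_N$. Since $\nabla Q(z^*)=-r(\Lambda)c$, the point $z^*$ minimizes $Q$ on $E_N$.

For $j\ge1$,
$$\tfrac12\lambda_jp^*(\lambda_j)^2-p^*(\lambda_j)=\frac{r(\lambda_j)^2-1}{2\lambda_j}=-\frac1{2(\lambda_j+\mu)}.$$
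The two outer expressions also agree for $j=0$, because $p^*(0)=-r'(0)$. Therefore
$$Q(z^*)=-\sum_j\frac{c_j^2}{2(\lambda_j+\mu)}=Q(u)+\frac\mu2\|u\|^2.\qquad∎$$

To pass to arbitrary methods we use random rotations. The argument is in the spirit of the reduction of adaptive methods to block Krylov methods in [21].

**Theorem 7.** *Let $N\ge1$ and $L,R,\varepsilon>0$. For every $N$-step method started at $0$, there is a finite-dimensional instance of (2), with $\Phi(z)=\frac12\|z-Y\|^2$, $\|X\|^2\le L$ and $h$ the indicator of $\{\|w\|\le R\}$, on which its output $\hat w$ satisfies*
$$\mathbb E\,F(\hat w)-\min F\ge\frac{LR^2}{2}\tan^2\!\Big(\frac{\pi}{4N+2}\Big)-\varepsilon .$$
*Hence, over all instances of (2) with $\ell\|X\|^2\le L$ and a minimizer within distance $R$ of the starting point, the minimax error of $N$-step methods is exactly $\frac12LR^2\tan^2\frac{\pi}{4N+2}$. It is attained by $T_N$.*

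*Proof.* By scaling, take $L=1$. We use the objects of Proposition 6, with $E_0=\{0\}$.

*Step 1: a least squares instance.* For $\delta\in(0,1)$ let
$$A=\big((1-\delta)\Lambda+\delta I\big)^{1/2},\qquad y=A^{-1}c,\qquad g(z)=\tfrac12\|Az-y\|^2 .$$
Then $\|A\|\le1$, and $g(z)-g(0)$ lies between $Q(z)$ and $Q(z)+\frac\delta2\|z\|^2$. Consequently
$$g_N:=\min_{E_N}g\ \ge\ g(u)+\tfrac12(\mu-\delta)R^2.\tag{14}$$
Put $E_k'=A^{-1}E_k$. Then $y\in E_1'$, $AE_k\subset E'_{k+1}$ and $AE'_{k+1}=E_{k+1}$.

Let $\mathscr H=\mathscr K$ be the space of $(N+1)\times d$ matrices with the Frobenius norm, on which $A$ acts by left multiplication. Here $d$ is large. Fix a unit vector $\omega\in\mathbb R^d$. Draw independent Haar-distributed orthogonal transformations $U,V$ of this matrix space, and set
$$X=VAU^*,\qquad Y=V(y\omega^T).$$
The point $U(u\omega^T)$ is feasible, so $\min F\le g(u)$.

*Step 2: what the method can reach.* Fix the internal randomness of the method, and reveal $U$ and $V$ only as they are needed. At any time $U$ has been revealed on a subspace $\mathcal P$ and $V$ on a subspace $\mathcal D$. Given the past, they are independent and uniform among the orthogonal maps with these restrictions. Initially $\mathcal P=\{0\}$ and $\mathcal D=\operatorname{span}\{y\omega^T\}$.

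To evaluate $U$ at a matrix determined by the past, reveal its image and add the matrix to $\mathcal P$. To evaluate $U^*w$, split $w$ into a component in $U\mathcal P$ and an orthogonal component. The first is mapped into $\mathcal P$. The second, if nonzero, is mapped to a uniformly distributed direction of $\mathcal P^\perp$. Generate this direction by projecting a fresh standard Gaussian matrix onto $\mathcal P^\perp$, and add it to $\mathcal P$. Treat $V$ and $\mathcal D$ in the same way.

The $2N$ products and the final evaluation of $U^*\hat w$ use at most $2N+1$ Gaussian matrices, which we may draw in advance. Let $\Pi$ be the orthogonal projector of $\mathbb R^d$ onto the orthogonal complement of all their rows. By rotation invariance,
$$\mathbb E\|\Pi\omega\|^2\ge1-\frac{(N+1)(2N+1)}{d}.$$
After $k$ products with $X^*$, we have
$$\{Z\Pi:Z\in\mathcal P\}\subset\{z(\Pi\omega)^T:z\in E_k\},\qquad \{Z\Pi:Z\in\mathcal D\}\subset\{z(\Pi\omega)^T:z\in E'_{k+1}\}.$$
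This follows by induction over the products. Right multiplication by $\Pi$ annihilates the Gaussian matrices and commutes with the action of $A$. A product with $X$ adds to $\mathcal D$ an element of $A\mathcal P$, and $AE_k\subset E'_{k+1}$. A product with $X^*$ adds to $\mathcal P$ an element of $A\mathcal D$, and $AE'_{k+1}=E_{k+1}$.

*Step 3: the error.* By Step 2, $(U^*\hat w)\Pi=z(\Pi\omega)^T$ for some $z\in E_N$. Thus
$$F(\hat w)\ge\tfrac12\big\|(AU^*\hat w-y\omega^T)\Pi\big\|^2=\|\Pi\omega\|^2g(z)\ge\|\Pi\omega\|^2g_N .$$
Take expectations and use (14). Choosing first $\delta$ small and then $d$ large, the error averaged over $U$, $V$ and the randomness of the method is at least $\frac12\mu R^2-\varepsilon$. Some fixed pair $(U,V)$ therefore has at least this expected error. The matching upper bound is Theorem 5. ∎

### 4.4 Stability with Respect to the Data

We first perturb the responses of a least squares problem. A prime marks the second of two runs, and $\Delta$ denotes the difference between the runs.

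**Theorem 8.** *Let $F(w)=\frac12\|Xw-Y\|^2+h(w)$ and $L\ge\|X\|^2$. Run NARA with the same $X,h,L,N$ on $(w,Y)$ and on $(w',Y')$. The outputs satisfy*
$$\|\Delta w^+\|^2\le\|\Delta w\|^2+\frac{\|\Delta Y\|^2}{L\mu},\qquad \|\Delta(Xw^+-Y)\|^2\le\|\Delta Y\|^2+L\mu\|\Delta w\|^2.\tag{15}$$
*In particular, for a fixed starting point the residual is a nonexpansive function of $Y$, for every $N$.*

*Proof.* Normalization divides $X$ and $Y$ by $\sqrt L$, so take $L=1$. The loss step is $\eta_k=(m_k-Y)/t_k$. A run with response $Y$ therefore produces the same $v_k$ as a run with response $0$ and initial value $b_0=Y/\mu$. Proposition 3 gives the first inequality.

For the second, note that $e_k=Y$ for all $k$. Apply Proposition 4 to the difference of the two original runs, with $u=0$ and $e=\Delta Y$. The first sum in (12) is nonnegative by the monotonicity of $\partial h$. The second sum is zero, and $\bar e=\Delta Y$ by (7). ∎

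Next we replace a whole example, including its features. Consider
$$F(w)=\frac1n\sum_{i=1}^n\phi(\langle x_i,w\rangle;y_i)+h(w),\tag{16}$$
where $\|x_i\|\le1$ and each $\phi(\cdot\,;y)$ is convex and $G$-Lipschitz with an $\ell$-Lipschitz derivative. This is (2) with $Xw=(\langle x_i,w\rangle/\sqrt n)_i$ and $\Phi(z)=\frac1n\sum_i\phi(\sqrt n\,z_i;y_i)$. Here $\|X\|\le1$.

**Theorem 9.** *Run NARA on (16) with any $L>\ell$, from the same starting point, on two samples that differ in one example. Then*
$$\|\Delta w^+\|\le\frac{2G}{n\sqrt{L(L-\ell)}}\cot^2\!\Big(\frac{\pi}{4N+2}\Big).\tag{17}$$
*The losses of the two outputs on any example with $\|x\|\le1$ differ by at most $G$ times this quantity.*

*Proof.* Suppose the last example is the one replaced. We compare each run with the *reduced run*, in which this term is deleted from (16) and the factor $1/n$ is kept. The reduced run is the same for both samples.

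Normalize by (3). Let $X_0$ consist of the first $n-1$ rows of $X$, and let $\xi\in\mathscr H$ be the last row. Write $a_k=(a_k^0,\hat a_k)$ with $\hat a_k\in\mathbb R$, and split $b_k$ and $\eta_k$ likewise. Since $\hat\eta_k$ is a value of the last partial derivative of $\Phi$,
$$\|X_0\|^2\le\frac\ell L,\qquad \|\xi\|\le\sqrt{\frac{\ell}{Ln}},\qquad |\hat\eta_k|\le\frac{G}{\sqrt{L\ell n}} .$$
Let $C_0,J_0,\mathcal L_k^0,\mathcal R_k^0$ be the objects of Section 4.1 for the reduced problem. The operator $C_0$ is invertible, and $\zeta=(\xi,-C_0^{-1}X_0\xi)$ satisfies
$$J_0^*\zeta=0,\qquad \|\zeta\|^2\le\frac{\|\xi\|^2}{1-\ell/L}.$$
For the full run, define
$$\tilde p_k=(s_{k-1},0)-J_0a_k^0-\hat a_k\zeta,\qquad \tilde q_k=(s_k,0)+J_0a_k^0+\hat a_k\zeta .$$
Then $\tilde p_k^{(1)}=s_{k-1}-X^*a_k$, and $J_0^*\tilde q_{k-1}-\mu b^0_{k-1}$ consists of the first $n-1$ coordinates of $m_k$. The loss step acts coordinatewise, so
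$$(\tilde p_k,b_k^0)=\mathcal L_k^0(\tilde q_{k-1},b^0_{k-1})-(\alpha_k\hat\eta_k\zeta,\,0),\qquad (\tilde q_k,b_k^0)=\mathcal R_k^0(\tilde p_k,b_k^0).$$
Thus the full run is the reduced run with an additive perturbation at each step, and with the same initial state. By Proposition 3 and (7), their outputs differ by at most
$$\sum_k\alpha_k|\hat\eta_k|\,\|\zeta\|\le\frac{G}{\mu\,nL\sqrt{1-\ell/L}} .$$
The triangle inequality gives (17). ∎

Taking $L=(1+\delta)\ell$ multiplies the error bound for $L=\ell$ by $1+\delta$, and gives uniform stability $O\big(G^2N^2/(\sqrt\delta\,\ell n)\big)$.

**Remark.** The order of (17) is optimal, in line with the trade-off found in [13]. To see this directly, take $\mathscr H=\mathbb R$, $x_i=1$, $y_i=\pm1$, $\phi(t;y)=Gyt$, and $h$ the indicator of $[-R,R]$. Consider a deterministic algorithm whose error is always at most $\varepsilon\in[GR/n,\,GR/2]$. Let $k$ be the least integer with $k\ge2n\varepsilon/(GR)$ and $k\equiv n\pmod 2$. Then $k\le n$ and $k\le4n\varepsilon/(GR)$.

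The output is at most $-R/2$ when $\sum y_i=k$, and at least $R/2$ when $\sum y_i=-k$. Two such samples can be joined by $k$ replacements, so one replacement moves the output by at least $GR^2/(4n\varepsilon)$. When $\varepsilon=\frac12L\mu R^2$ lies in the stated range, (17) exceeds this by the factor $4/\sqrt{1-\ell/L}$ only.

### 4.5 Strong Convergence

Let $M_j=N_1+\dots+N_j$ be the number of iterations used to compute $w_j$ in (8).

**Theorem 10.** *Let $S=\arg\min F$ be nonempty, let $\beta_j\to0$ and $\sum\beta_j=\infty$, and let $w^*$ be the unique point with $w^*=P_Sf(w^*)$. Then the sequences $w_j$ and $\bar w_j$ of (8) converge strongly to $w^*$, and*
$$F(w_j)-\min F\le\frac{L\|\bar w_j-w^*\|^2}{M_j^2}=o(M_j^{-2}).\tag{18}$$
*In the settings of Theorems 8 and 9, consider two runs of (8) with the same $w_0$, $f$ and $(\beta_j)$. Then $w_j$ satisfies (15) with $\Delta w=0$, respectively (17), for $N=N_j$ and with the right-hand sides multiplied by $9/8$.*

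*Proof.* The point $w^*$ exists and is unique because $P_Sf$ is a contraction. By Theorem 5,
$$\|w_j-w^*\|\le\|\bar w_j-w^*\|\le(1-(1-\kappa)\beta_j)\|w_{j-1}-w^*\|+\beta_j\|f(w^*)-w^*\| .$$
By induction, both distances are at most $\max\{\|w_0-w^*\|,\ \|f(w^*)-w^*\|/(1-\kappa)\}$.

The parameters of the $j$-th block are $\theta_j=\pi/(2\cdot3^j)$ and $\mu_j=\tan^2\theta_j$. We have $M_j\le3^{j+1}/4$, and $\tan\theta\le1.11\,\theta$ on $[0,\pi/6]$. Hence $\mu_j/2\le M_j^{-2}$, and (13) gives the inequality in (18).

In particular $F(w_j)\to\min F$, so every weak cluster point of $(w_j)$ lies in $S$. The same holds for $(\bar w_j)$, because $\bar w_j-w_{j-1}\to0$. The variational characterization of $P_S$ now yields
$$\limsup_j\,\langle f(w^*)-w^*,\bar w_j-w^*\rangle\le0 .$$
From $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ with $b=\beta_j(f(w^*)-w^*)$, we get
$$\|w_j-w^*\|^2\le\|\bar w_j-w^*\|^2\le(1-(1-\kappa)\beta_j)\|w_{j-1}-w^*\|^2+2\beta_j\langle f(w^*)-w^*,\bar w_j-w^*\rangle .$$
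Lemma 2 gives $w_j\to w^*$. Hence $\bar w_j\to w^*$, which completes the proof of (18).

For stability, $\tan3\theta\ge3\tan\theta$ on $[0,\pi/6)$ implies $\sum_{i\le j}\mu_i^{-1}\le\frac98\mu_j^{-1}$. The viscosity step and each $T_{N_i}$ are nonexpansive. Summing (17), or the first inequality of (15), over the blocks gives the corresponding claim. Finally, the second inequality of (15) gives
$$\|\Delta(Xw_j-Y)\|^2\le\Big(1+\mu_j\sum_{i<j}\mu_i^{-1}\Big)\|\Delta Y\|^2\le\tfrac98\|\Delta Y\|^2.\qquad∎$$

## 5 Applications to Multitask Learning

### 5.1 Multitask Regression

For problem (1), let $g$ be the squared loss and $L=\max_t\|X_t\|^2$. The loss step is linear, so only $A_k=X^*a_k$ and $B_k=X^*b_k$ need to be stored. With $S_0$ the starting matrix and $A_0=B_0=0$, Algorithm 1 becomes
$$\begin{aligned}
D_k&\leftarrow2\cos^2\theta\,\big(L^{-1}\nabla g(S_{k-1})+A_{k-1}-\mu B_{k-1}\big),\\
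A_k&\leftarrow D_k-A_{k-1},\qquad B_k\leftarrow D_k+B_{k-1},\\
V_k&\leftarrow\operatorname{prox}_{(\rho\gamma_k/2L)\|\cdot\|_{21}}(S_{k-1}-A_k),\qquad S_k\leftarrow2V_k-S_{k-1},
\end{aligned}$$
with output $W^+=\mu\sum_k\gamma_kV_k$. Each iteration uses one gradient and one row-wise shrinkage.

Stability is measured in [1] by the variance of the root mean square error. Theorem 8 bounds this variance for the training error under noise in the responses. Fix the design and the starting point, and let the $n$ responses be independent Gaussians with variance $\sigma^2$. The training error $\mathrm{rMSE}=\|XW^+-Y\|/\sqrt n$ is $n^{-1/2}$-Lipschitz in $Y$. The Gaussian Poincaré inequality therefore gives
$$\operatorname{Var}(\mathrm{rMSE})\le\frac{\sigma^2}{n}$$
for every $N$, every $\rho\ge0$ and every design. For the viscosity scheme (8) the bound is $9\sigma^2/(8n)$.

### 5.2 Multitask Classification

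Joint splice-site recognition is modeled in [1] by logistic regression with the $\ell_{21}$ penalty. An example of task $t$ is represented by the matrix whose $t$-th column is its feature vector and whose other columns are zero. For features of norm at most one, this is (16) with $G=1$ and $\ell=1/4$. With $L=1/2$ and starting point $0$, Theorems 5 and 9 give
$$F(W^+)-F(W)\le\tfrac14\tan^2\theta\,\|W\|_F^2\quad\text{for all }W,\qquad \|\Delta W^+\|_F\le\frac{4\sqrt2\cot^2\theta}{n}.$$
For independent, identically distributed examples, uniform stability bounds the expected generalization gap [22]. Let $\|W\|_F\le R$ and $nR^2\ge1$, and take $N=\lceil(nR^2)^{1/4}\rceil$. The expected regularized population risk of $W^+$ then exceeds that of $W$ by $O(R/\sqrt n)$.

The logistic loss step requires solving one monotone scalar equation per example, and the theorems assume exact solutions. An error of norm $\varepsilon_k$ in $\eta_k$ moves the normalized state by $\alpha_k\varepsilon_k/\cos\theta$. By Proposition 3, such errors move the output by at most $\sum_k\alpha_k\varepsilon_k/\cos\theta$.

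## 6 Conclusions

For convexly regularized linear models with a smooth convex loss, the minimax error after $N$ products with each of $X$ and $X^*$ is $\frac12LR^2\tan^2\frac{\pi}{4N+2}$. A nonexpansive operator attains it. The classical viscosity argument therefore applies directly, and gives one algorithm with an accelerated rate, strong convergence and stability in the data.

The results use the factorization $\Phi\circ X$ and proximal steps on the loss, so they do not cover a general smooth loss known only through its gradient. The exact minimax constant for a fixed penalty such as $\ell_{21}$ remains open, as does the question of whether Theorem 9 needs $L>\ell$.
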